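# A Two-Thirds Law for Pay-as-you-Go Composition of Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy filter lets an analyst run private subroutines, with adaptively chosen parameters, until a budget is spent. If the subroutines satisfy pure differential privacy (DP) and $\sum_t\varepsilon_t^2\le B$, the interaction is $B/2$-zero-concentrated differentially private (zCDP). We ask what the analyst gives up by working this way. What budget $B$ does she need to reproduce an arbitrary $\rho$-zCDP algorithm on $n$ records, to within statistical distance $1/10$?

For every fixed $c\in(0,1)$, and in the worst case over finite data universes, the answer is $\Theta((\rho\log n)^{2/3})$ when $n^{-2+c}\le\rho\le n^{-c}$. It is $\Theta(\rho\log n)$ when $1/\log n\le\rho\le1$. Between these ranges we determine it up to a factor $O(\log^{2/3}n)$.

Our main results are the lower bounds. The first holds already for one call to the Gaussian mechanism, on a nonlinear query over a very large universe. It shows that every valid filter over pure DP steps can be forced to spend $\varepsilon_g+\delta_g=\Omega(\varepsilon^{2/3})$ on a task that has an $(\varepsilon,n^{-2})$-DP solution.

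## 1 Introduction

Differential privacy [DMNS06] is usually proved one piece at a time. An algorithm is assembled from simple private steps, and a composition theorem [DRV10] adds up their costs. Rogers, Roth, Ullman and Vadhan [RRUV16] turned this method into an interface. Their *privacy filter* lets the analyst choose each step, and its privacy parameter, after seeing the earlier answers. It halts her before a global budget $(\varepsilon_g,\delta_g)$ is exceeded. Their *privacy odometer* instead reports a running bound.

Much is now known about how to do this accounting. Feldman and Zrnic [FZ21] and Whitehouse, Ramdas, Rogers and Wu [WRRW23] gave filters that match advanced composition, constants included. Regehr et al. [RHL+26] and Tran et al. [TKRH26] showed that exact non-adaptive accounting does not give a valid filter, and [RHL+26] bounded the damage by polylogarithmic factors. These works compare ways of charging for a given sequence of steps. They do not ask whether the analyst loses something by having to break her computation into steps at all.

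As a stylized example, consider the following two programs.

> **Example 1**$(x)$: Repeatedly choose $\varepsilon_t$ and an $\varepsilon_t$-DP algorithm $W_t$ from the answers so far. Stop if $\varepsilon_1^2+\dots+\varepsilon_t^2>2\rho$, and otherwise observe $W_t(x)$.

> **Example 2**$(x)$: For a query $f:\mathcal X^n\to\mathbb R^d$ of $\ell_2$-sensitivity $1$, output $f(x)+N(0,\frac1{2\rho}I)$.

Both programs are $\rho$-zCDP [DR16, BS16, FZ21]. For familiar tasks, such as answering $d$ counting queries, they also achieve the same mean squared error up to a constant. Can the first program do whatever the second can? Can it do whatever *any* $\rho$-zCDP algorithm can?

Bun and Steinke [BS16] observed that algorithms composed from the standard primitives satisfy zCDP, and asked whether this class has a complete mechanism. Steinke [Ste25] asked whether noisy low-sensitivity queries can replace the exponential mechanism for selection, and Leeman and Manurangsi [LM25] showed that they nearly can. Negative answers are harder to come by. Packing arguments [HT10] separate one pure DP step from the Gaussian mechanism, but composition overcomes that separation. The packing bounds that survive composition [BS16] apply equally to all zCDP algorithms.

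### 1.1 Our Results

Let $\mathsf{Cost}(n,\rho)$ be the least bound on $\sum_t\varepsilon_t^2$ that lets an analyst reproduce any $\rho$-zCDP algorithm on $n$ records from pure DP steps. The universe may be any finite set, and the error allowed is statistical distance $1/10$ on every dataset. The analyst has unlimited computation and any finite number of rounds.

**Theorem 1.1.** *Fix $c\in(0,1)$. For all large $n$ and all $n^{-2+c}\le\rho\le1$,*
$$\Omega\Big(\rho\log n+\big(\rho\log\tfrac1\rho\big)^{2/3}\Big)\ \le\ \mathsf{Cost}(n,\rho)\ \le\ O\Big(\rho\log n+(\rho\log n)^{2/3}\Big),$$
*with constants depending only on $c$. The bounds match when $\rho\le n^{-c}$ and when $\rho\ge1/\log n$.*

The theorem has three parts.

1. **A polynomial lower bound (Theorem 5.1).** For small $\rho\ge n^{-2+c}$, there is a task that Example 2 solves but that needs budget $\Omega((\rho\log\frac1\rho)^{2/3})$ from pure DP steps. Better accounting cannot remove the polynomial loss, which persists for every valid filter (Corollary 5.6).

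2. **A logarithmic lower bound (Theorem 6.1).** For $n^{-2+c}\le\rho\le1$, there is a task with a $\rho$-zCDP solution that needs budget $\Omega(\rho\log n)$, even if Gaussian steps are also allowed. The solution uses each record in just one step, so it is certified by the individual accounting of [FZ21].

3. **A matching simulation (Theorem 7.1).** This shows that the exponent $2/3$ and the factor $\log n$ cannot be improved. It uses only the Laplace mechanism, with parameters fixed in advance.

The first part is the main one. It would be easy if datasets were points of a Euclidean cube, with nearby points declared neighbors. Real-valued Lipschitz functions are concentrated there, so pure DP steps learn little, while the identity map is far from concentrated.

The difficulty is to obtain this behavior when neighbors differ in one record. For linear queries it cannot occur, since Grothendieck's inequality supplies real-valued queries whose variance is within a constant of that of $f$. We therefore *secret-share* a point of the cube among the records. A coding step hides the randomness of the shares from every insensitive function. A passage to large girth lets us decode the point stably from any dataset.

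The results have some limits. The hard instances use very large universes, and neither the hard query nor the simulation is efficient. Steps with $\delta_t>0$ are excluded, apart from the Gaussian steps in Theorem 6.1, since otherwise the target algorithm could be submitted as a single step. For $n^{-o(1)}\le\rho<1/\log n$, a gap of at most $O(\log^{2/3}n)$ remains.

## 2 Privacy Preliminaries

The universe $\mathcal X$ is finite and $\mathrm{dist}$ is Hamming distance on $\mathcal X^n$. Datasets at distance one are *neighbors*. The *sensitivity* of a query is its largest change between neighbors, measured in Euclidean norm. Logarithms are natural, and $\mathrm{TV}$ is statistical distance.

Since $\mathcal X^n$ is finite, the output laws of an algorithm have densities with respect to a common finite measure. Sums over outcomes may be read as integrals.

**Definition 2.1** ([DMNS06, BS16]). An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[M(x)\in E]\le e^\varepsilon\,\mathbb P[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. When $\delta=0$ we call it *$\varepsilon$-DP*, or *pure DP*. It is *$\rho$-zCDP* if the Rényi divergences satisfy $D_\alpha(M(x)\|M(x'))\le\alpha\rho$ for all neighbors and all $\alpha>1$.

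**Lemma 2.2** ([BS16]).

1. *An $\varepsilon$-DP algorithm is $\varepsilon^2/2$-zCDP. So is adding $N(0,\varepsilon^{-2}I)$ to a query of sensitivity at most $1$.*
2. *A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*
3. *Let $M$ be $\rho$-zCDP with densities $p_x$, and let $\mathrm{dist}(x,x')\le r$. Then $D_\alpha(M(x)\|M(x'))\le\alpha\rho r^2$, and for $t>0$,*
$$\mathbb P_{o\sim M(x)}\Big[\log\frac{p_x(o)}{p_{x'}(o)}>\rho r^2+2\sqrt{\rho r^2t}\Big]\le e^{-t}.$$
4. *Fix two datasets. If step $t$ of an interaction has order-$\alpha$ divergence at most $c_t$ after every history, the whole interaction has divergence at most $\sum_tc_t$.*

## 3 Simulation with Adaptively Chosen Parameters

### 3.1 Definitions

We use the game of [RRUV16], with one dataset throughout.

**Definition 3.1** (Analyst). An *analyst* tosses coins and then interacts with $x\in\mathcal X^n$ for $k$ rounds, where $k$ is any finite number. In round $t$ she uses her coins and the earlier answers to choose $\varepsilon_t\ge0$ and an $\varepsilon_t$-DP algorithm $W_t$. She then receives $W_t(x)$. Her *view* consists of her coins and answers, and her output is a function of her view. She has *budget $B$* if $\sum_t\varepsilon_t^2\le B$ always.

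**Definition 3.2** (Simulation). An analyst *simulates* $M$ if, on every dataset $x$, her output is within statistical distance $1/10$ of $M(x)$. We let $\mathsf{Cost}(n,\rho)$ be the infimum of all $B$ such that, for every finite $\mathcal X$, every $\rho$-zCDP algorithm on $\mathcal X^n$ is simulated by some analyst with budget $B$.

Our lower bounds also apply to the realized spending that an odometer tracks. An analyst with no fixed budget can be stopped just before she exceeds $B$. This reduces her success probability by at most the probability that she is stopped.

### 3.2 Focusing on the Quadratic Budget

A *filter* decides from $\varepsilon_1,\dots,\varepsilon_t$ whether round $t$ may run. Call it *valid for $(\varepsilon_g,\delta_g)$* if the filtered view of every analyst is $(\varepsilon_g,\delta_g)$-DP. This includes all filters that are valid in the pointwise sense of [RRUV16]. Every such filter enforces a budget.

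**Lemma 3.3.** *If a filter is valid for $(\varepsilon_g,\delta_g)$ and $\varepsilon_g+\delta_g<1/8$, then every sequence it accepts has $\sum_t\varepsilon_t^2\le144(\varepsilon_g+\delta_g)^2$.*

*Proof.* Replay the sequence using randomized response on one bit of one record. The answers are independent signs $\xi_t$ with means $a_t$ or $-a_t$, according to the bit, where $a_t=\tanh(\varepsilon_t/2)$. Let $A=\|a\|>0$. If $A>1/2$, scale the biases down so that $A=1/2$.

Put $\theta_t=a_t/A$ and $T=\sum_t\theta_t\xi_t$. When the means are $a_t$,
$$\mathbb E\,e^{iT}=\prod_t(\cos\theta_t+ia_t\sin\theta_t).$$
The modulus is at least $1-\sum_t\theta_t^2/2=1/2$. The argument is $\sum_t\arctan(a_t\tan\theta_t)$, which lies in $[3A/4,2A]$. Hence $\mathbb E\sin T\ge A/4$.

Flipping the bit negates this expectation, so the two views have statistical distance at least $A/4$. Validity bounds that distance by $\varepsilon_g+\delta_g<1/8$. So no scaling took place, and $A\le4(\varepsilon_g+\delta_g)$. Finally, $a_t\le1/2$ implies $\varepsilon_t\le3a_t$. ∎

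## 4 Concentration Preliminaries

The likelihoods of a pure DP algorithm have Lipschitz logarithms. We measure concentration through such functions.

**Definition 4.1** (Spread). A distribution $\mu$ on the vertices of a graph has *spread at most $\sigma$* if
$$\mathrm{Var}_\mu\,\varphi\le\sigma^2a^2\,\mathbb E_\mu\varphi^2$$
for every $a>0$ and every positive function $\varphi$ whose logarithm changes by at most $a$ across each edge. We regard $\mathcal X^n$ as a graph under the neighbor relation.

The logarithmic mean of two positive numbers is at most their quadratic mean. Therefore
$$|\log\varphi-\log\varphi'|\le a\quad\Longrightarrow\quad(\varphi-\varphi')^2\le a^2\,\frac{\varphi^2+\varphi'^2}2.\tag{1}$$

Small spread defeats every analyst. The proof uses a form of Hellinger subadditivity (compare [Jay09]). It averages over a reference interaction that ignores the data, so we never need to control the spread of a posterior.

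**Lemma 4.2.** *Let $\mu$ have spread at most $\sigma$ on $\mathcal X^n$. Let $P_x$ be the law of the view of an analyst with budget $B$. Then there is a law $Q$ such that*
$$\mathbb E_{x\sim\mu}\mathrm{TV}(P_x,Q)\le2(\sigma^2B)^{1/3}.$$

*Proof.* For an $\varepsilon$-DP algorithm $W$, let $\overline W=\mathbb E_{x\sim\mu}W_x$ and $\varphi_o(x)=\sqrt{W_x(o)}$. Each $\varphi_o$ either vanishes identically or has a logarithm of sensitivity at most $\varepsilon/2$. Hence
$$\mathbb E_x\big\|\sqrt{W_x}-\sqrt{\overline W}\big\|^2=2\sum_o\Big(\mathbb E\varphi_o^2-\mathbb E\varphi_o\sqrt{\mathbb E\varphi_o^2}\Big)\le2\sum_o\mathrm{Var}\,\varphi_o\le\sigma^2\varepsilon^2.$$

Let $Q$ be the law of the view when each request $W_t$ is answered by a fresh draw from $\overline W_t$. For fixed $x$, put $h_t=\|\sqrt{W_{t,x}}-\sqrt{\overline W_t}\|^2$. This number is determined before answer $t$ is drawn. Since $Q$ does not depend on $x$,
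$$\mathbb E_x\,\mathbb E_Q\sum_th_t\le\sigma^2B.$$

Fix $\eta>0$. Let $P'_x$ answer round $t$ as $P_x$ does if $h_1+\dots+h_t\le\eta$, and as $Q$ does otherwise. The affinity $\sum\sqrt{P'_xQ}$ is at least $1-\eta/2$. This follows by backward induction on the rounds: if allowance $\eta'$ remains and the next round uses $h\le\eta'$, the affinity of the remaining rounds is at least
$$(1-h/2)\big(1-(\eta'-h)/2\big)\ge1-\eta'/2.$$
Thus $\mathrm{TV}(P'_x,Q)\le\sqrt\eta$.

The laws $P_x$ and $P'_x$ agree on the event $\sum_th_t\le\eta$. It follows that
$$\mathrm{TV}(P_x,Q)\le\sqrt\eta+Q\Big[\sum_th_t>\eta\Big].$$
Average over $x$, apply Markov's inequality, and take $\eta=(\sigma^2B)^{2/3}$. ∎

Our source of concentration is a grid. For an integer $m\ge2$, put $d=m^2$ and $Z=[m]^d$. Let $G_0$ join distinct points $z,z'\in Z$ when $\|z-z'\|\le2m$. Its degrees are at most
$$\sum_{v\in\mathbb Z^d}e^{4d-\|v\|^2}\le e^{5d}.$$

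**Lemma 4.3.** *The uniform distribution on $G_0$ has spread $O(1)$.*

*Proof.* Let $\psi=\log\varphi$ change by at most $a$ across edges. The claim is trivial for $a\ge1$, so assume $a<1$.

Cut the segment from $z$ to $z'$ into $\lceil\|z-z'\|/m\rceil$ equal pieces and round the cut points to $Z$. Each point moves by at most $\sqrt d/2=m/2$, so consecutive rounded points are equal or adjacent. Thus $|\psi(z)-\psi(z')|\le a(1+\|z-z'\|/m)$. The function
$$\tilde\psi(\xi)=\min_{z'\in Z}\big(\psi(z')+a\|\xi-z'\|/m\big)$$
is $(a/m)$-Lipschitz on $\mathbb R^d$ and is within $a$ of $\psi$ on $Z$.

Let $g$ be a standard Gaussian vector, and put $\xi_j=\frac12+m\Phi(g_j)$, where $\Phi$ is the normal distribution function. The grid point $z$ nearest to $\xi$ is uniform, and $|\psi(z)-\tilde\psi(\xi)|\le3a/2$. Moreover $\tilde\psi(\xi)$ is an $a$-Lipschitz function of $g$. By Gaussian concentration [Led01], it deviates from its mean $\kappa$ by more than $at$ with probability at most $2e^{-t^2/2}$.

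So $Y=(\psi(z)-\kappa)/a$ satisfies $\mathbb P[|Y|>3/2+t]\le2e^{-t^2/2}$ and $\mathbb EY\ge-3/2$. We conclude that
$$\mathrm{Var}\,\varphi\le e^{2\kappa}\,\mathbb E(e^{aY}-1)^2\le a^2e^{2\kappa}\,\mathbb E\big[Y^2e^{2|Y|}\big]=O(a^2e^{2\kappa}).$$
Jensen's inequality gives $\mathbb E\varphi^2\ge e^{2\kappa-3}$, which completes the proof. ∎

## 5 A Polynomial Lower Bound for Privacy Filters

We now show that one Gaussian query can be worth polynomially more than its price in pure DP steps. The task is to find a direction in which the query value is large.

**Theorem 5.1.** *For every $c\in(0,1)$ there are $c_1,\rho_0>0$ such that the following holds whenever $n^{-2+c}\le\rho\le\rho_0$. There are a finite universe $\mathcal X$, a query $f:\mathcal X^n\to\mathbb R^d$ of sensitivity at most $1$, a distribution $\mu$ on $\mathcal X^n$, and a threshold $\tau$ such that, for $x\sim\mu$:*

1. *The unit vector $\theta$ in the direction of $f(x)+N(0,\frac1{2\rho}I)$ satisfies $\langle\theta,f(x)\rangle\ge\tau$ with probability at least $0.99$.*
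2. *An analyst with budget $c_1(\rho\log\frac1\rho)^{2/3}$ outputs such a unit vector with probability at most $0.1$.*

To prove Theorem 5.1 we use four lemmas. Throughout them, $m$ is sufficiently large, $d=m^2$, and $s\ge2$ is an integer satisfying
$$s\log\frac n{64ms}\ge14d.\tag{2}$$
One step in the grid will correspond to changing about $s$ records.

We first remove short cycles from the grid without losing concentration.

**Lemma 5.2.** *There is a finite graph $G$, on a vertex set $U=Z\times\Gamma$, with degrees at most $e^{6d}$ and girth greater than $32m$. Its uniform distribution has spread $O(1)$. Adjacent vertices $(z,\gamma)$ and $(z',\gamma')$ satisfy $\|z-z'\|\le2m$.*

*Proof.* Choose a prime $p\equiv1\pmod4$ between $16e^{5d}$ and $32e^{5d}$, and put $\Delta=p+1$. Lubotzky, Phillips and Sarnak [LPS88] construct bipartite $\Delta$-regular graphs of arbitrarily large girth whose second largest eigenvalue is at most $2\sqrt p$. Take one of girth greater than $32m$, with vertex set $\Gamma$. Split its edges into perfect matchings $\pi_1,\dots,\pi_\Delta$, viewed as involutions of $\Gamma$.

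Properly color the edges of $G_0$ using a set $J\subseteq[\Delta]$ of at most $\Delta/8$ colors. For each edge $zz'$ of color $j$, join $(z,\gamma)$ to $(z',\pi_j\gamma)$. For each $j\notin J$, join $(z,\gamma)$ to $(z,\pi_j\gamma)$. The edges at any vertex have distinct colors. So degrees are at most $\Delta$, and a cycle projects to a closed non-backtracking walk on $\Gamma$. This gives the girth bound.

For any function $\psi$ on $\Gamma$, the eigenvalue bound gives
$$\sum_{j=1}^\Delta\mathbb E(\psi-\psi\circ\pi_j)^2\ge2(\Delta-2\sqrt p)\,\mathrm{Var}\,\psi\ge\Delta\,\mathrm{Var}\,\psi.$$
Each term is at most $4\,\mathrm{Var}\,\psi$. The terms with $j\notin J$ therefore sum to at least $\frac\Delta2\mathrm{Var}\,\psi$.

Now let $\log\varphi$ change by at most $a$ across the edges of $G$. The preceding bound and (1) give $\mathrm{Var}_\gamma\,\varphi(z,\gamma)\le2a^2\,\mathbb E_\gamma\varphi(z,\gamma)^2$ for every $z$. Since each $\pi_j$ is a bijection, $\log\mathbb E_\gamma\varphi(z,\gamma)$ changes by at most $a$ across the edges of $G_0$. Lemma 4.3 and the law of total variance finish the proof. ∎

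Write $d_G$ for distance in $G$, and put $\bar d=\min(d_G,16m)$. We next assign to each edge a set of records that will guard it. The argument follows the one used for nonrepetitive colorings [AGHR02].

**Lemma 5.3.** *The edges $e$ of $G$ can be given sets $S_e\subseteq[n]$, each of size at most $s$, so that along every path of $\ell\le16m$ edges the sets cover at least $\ell s/2$ indices.*

*Proof.* Form each $S_e$ from $s$ independent uniform draws. If a path of length $\ell$ fails, at least half of its $\ell s$ draws repeat an earlier draw. By (2), this has probability at most
$$2^{\ell s}(\ell s/n)^{\ell s/2}\le(64ms/n)^{\ell s/2}\le e^{-7d\ell}.$$

We apply the Lovász local lemma [AS16]. It suffices to give each bad event $A$ a weight $w_A\in(0,1)$ with $\mathbb P[A]\le w_A\prod_{A'}(1-w_{A'})$, where $A'$ ranges over the events whose paths share an edge with that of $A$.

Put $D=e^{6d}$, and give paths of length $j$ the weight $(8D)^{-j}$. At most $jD^{j-1}$ of them contain a given edge, so the total weight through an edge is less than $1/4$. The required product is therefore at least $(8D)^{-\ell}(3/4)^\ell\ge e^{-7d\ell}$. ∎

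We now encode vertices as datasets. A first attempt represents a vertex by a random flow modulo $2$ from a fixed root, and gives the value on edge $e$ to the records in $S_e$. This combines replicated secret sharing [ISN87] with a homology cover (compare [AGŠ12]). It has the right distances, but the flow itself has large spread.

To repair this, we keep one flow for each string $y\in[8]^n$ and retain only a linear hash of all of them. The use of a code to remove slowly varying characters is inspired by Khot and Naor [KN06].

**Lemma 5.4.** *There are a finite universe $\mathcal X$ and distributions $\mu_u$ on $\mathcal X^n$, for $u\in U$, with supports $V_u$, such that:*

1. *$\mathrm{dist}(V_u,V_{u'})\ge\frac s2\,\bar d(u,u')$ for all $u,u'$.*
2. *The uniform mixture $\mu$ of the $\mu_u$ has spread $O(\sqrt n+s)$.*

*Proof.* **The encoding.** Let $\mathbb K$ be a sufficiently large finite field of characteristic two. Identify the edges of $G$ with elements of $\mathbb K$ that are linearly independent over $\mathbb F_2$. An element of their span is then a set of edges. Let $\partial$ be the linear map from this span to $\mathbb F_2^U$ that sends an edge $uu'$ to $\mathbf 1_u+\mathbf 1_{u'}$.

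Put $N=8^n/2$. Choose vectors $\alpha_y,\beta_y\in\mathbb K^N$, for $y\in[8]^n$, such that any $N$ of these $2\cdot8^n$ vectors are linearly independent. The columns of a Vandermonde matrix will do.

For $i\in[n]$ and $j\in[8]$, let $H_{i,j}$ be the additive subgroup of $\mathbb F_2^U\times\mathbb K^N$ generated by
$$(\partial e,\ e\,\alpha_y)\quad\text{for }y_i=j,\ i\notin S_e,\qquad\text{and}\qquad(0,\ b\,\beta_y)\quad\text{for }y_i=j,\ b\in\mathbb K.$$
For $u\in U$, $y\in[8]^n$ and $h\in\mathbb K^N$, define the dataset $x(u,y,h)$ by
$$x(u,y,h)_i=\big(y_i,\ (\mathbf 1_u,h)+H_{i,y_i}\big).$$
Thus a record is a label together with a coset, and $\mathcal X$ is the set of all such pairs. Let $\mu_u$ be the law of $x(u,y,h)$ for uniform $y$ and $h$.

Three facts follow directly from the definition.

- (a) Changing $y_i$ changes only record $i$.
- (b) Adding $b\beta_y$ to $h$ changes no record.
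- (c) For an edge $e=uu'$, the datasets $x(u,y,h)$ and $x(u',y,h+e\alpha_y)$ agree outside $S_e$.

**Distances.** Let $u\ne u'$, and let $I$ be the set of indices where $x(u,y,h)$ and $x(u',y',h')$ agree. If $I$ is empty, the distance is $n\ge64ms$ and we are done. Otherwise, for each $i\in I$ we can write
$$h+h'=\sum_{v\in[8]^n:\ v_i=y_i}(a_v\alpha_v+b_v\beta_v),\qquad\mathbf 1_u+\mathbf 1_{u'}=\partial\sum_va_v,$$
where every $a_v$ is a set of edges $e$ with $i\notin S_e$.

The expansions for two indices in $I$ involve at most $4\cdot8^{n-1}=N$ vectors in total. By independence, they have the same coefficients. So the edge set $a=\sum_va_v$ does not depend on $i$, and each of its edges has $S_e\cap I=\emptyset$.

The only vertices of odd degree in $a$ are $u$ and $u'$, so $a$ contains a path between them. Apply Lemma 5.3 to the first $\bar d(u,u')$ edges of this path. It gives at least $\frac s2\bar d(u,u')$ indices outside $I$.

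**Spread.** Let $\log\varphi$ have sensitivity at most $a$, and view $\varphi$ as a function of $(u,y,h)$. First fix $u$. By (a), (1) and the Efron–Stein inequality,
$$\mathbb E_h\mathrm{Var}_y\,\varphi\le\tfrac12na^2\,\mathbb E_{y,h}\varphi^2.$$

Expand in the additive characters of $\mathbb K^N$:
$$\varphi(u,y,h)=\sum_{q\in\mathbb K^N}\hat\varphi_q(y)\,(-1)^{\mathrm{Tr}\langle q,h\rangle}.$$
By (b), $\hat\varphi_q(y)=0$ unless $\langle q,\beta_y\rangle=0$. For $q\ne0$, this equation holds for fewer than $N$ strings $y$, which is less than half of them. Cauchy–Schwarz gives $(\mathbb E_y\hat\varphi_q)^2\le\frac12\mathbb E_y\hat\varphi_q^2$, and so $\mathbb E_y\hat\varphi_q^2\le2\,\mathrm{Var}_y\,\hat\varphi_q$. By Parseval's identity,
$$\mathrm{Var}_{y,h}\,\varphi=\mathrm{Var}_y\,\hat\varphi_0+\sum_{q\ne0}\mathbb E_y\hat\varphi_q^2\le2\,\mathbb E_h\mathrm{Var}_y\,\varphi\le na^2\,\mathbb E_{y,h}\varphi^2.$$

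Now let $\psi(u)=\mathbb E_{y,h}\varphi$. The translation in (c) preserves the uniform distribution on $(y,h)$. Hence $\log\psi$ changes by at most $as$ across each edge of $G$. Lemma 5.2 gives $\mathrm{Var}\,\psi=O(a^2s^2)\,\mathbb E\varphi^2$. Adding the two variances proves the claim. ∎

It remains to extend the encoded grid point to a query defined on *all* datasets. For $u=(z,\gamma)$, put $F(u)=z-\frac{m+1}2\mathbf 1$, so that $\|F(u)\|\le m^2/2$. Large girth helps here because weighted centers in a tree move in a Lipschitz way.

**Lemma 5.5.** *There is a query $f_0:\mathcal X^n\to\mathbb R^d$ of sensitivity at most $9m/s$ that equals $F(u)$ on $V_u$ for every $u$.*

*Proof.* Treat each edge of $G$ as a unit interval, and extend $F$ linearly along it. The extension is $2m$-Lipschitz. Define
$$r_u(x)=\tfrac2s\,\mathrm{dist}(x,V_u),\qquad r(x)=\min_ur_u(x).$$
These functions have sensitivity at most $2/s\le1$. Lemma 5.4 gives $\bar d(u,u')\le r_u(x)+r_{u'}(x)$. For a point $t$ of the metric graph, let
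$$\Psi_x(t)=\max_{u\in U}\big(\bar d(t,u)-2r_u(x)\big).$$

Suppose $r_{u_0}(x)\le2m$, and let $\mathcal T$ be the ball of radius $8m$ around $u_0$. By the girth bound, $\mathcal T$ is a tree and $\bar d$ is its path metric. For every $u$,
$$\bar d(t,u)-2r_u\le\bar d(t,u_0)+r_{u_0}-r_u.$$
Comparing with the term for $u_0$ shows that any $u$ attaining the maximum has $r_u\le3r_{u_0}$, and so lies in $\mathcal T$. The same inequality gives $\Psi_x(u_0)\le2m$. Since $\Psi_x(t)\ge\bar d(t,u_0)-4m$, every minimizer $t^*$ of $\Psi_x$ also lies in $\mathcal T$.

We claim that
$$\Psi_x(t)\ge\Psi_x(t^*)+\bar d(t,t^*)\qquad\text{for all }t\in\mathcal T.\tag{3}$$
Let $t\ne t^*$, and consider the vertices that attain the maximum at $t^*$. If the paths from $t^*$ to all of them began in the direction of $t$, a small move in that direction would decrease $\Psi_x$. So one of them, say $u$, has $\bar d(t,u)=\bar d(t,t^*)+\bar d(t^*,u)$. This proves (3).

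In particular, the minimizer $t(x)$ is unique whenever $r(x)\le2m$. If $x\in V_u$, take $u_0=u$. Then only $u$ can attain the maximum, so $t(x)=u$.

Let $x,x'$ be neighbors with $r(x)\le m$. One choice of $u_0$ serves both, and $|\Psi_x-\Psi_{x'}|\le4/s$ everywhere. Apply (3) to each function at the other's minimizer and add. This gives $\bar d(t(x),t(x'))\le4/s$.

Finally, set $f_0(x)=(1-r(x)/m)\,F(t(x))$ if $r(x)\le m$, and $f_0(x)=0$ otherwise. Its sensitivity is at most
$$2m\cdot\frac4s+\frac2{sm}\cdot\frac{m^2}2=\frac{9m}s.\qquad∎$$

*Proof of Theorem 5.1.* Put $\lambda=\log(1/\rho)$ and $c'=\min(c,\frac12)/5$. Choose
$$s=\big\lceil A(\rho\lambda)^{-1/3}\big\rceil,\qquad m=\Big\lceil\frac{10^4}{s\sqrt\rho}\Big\rceil,\qquad n'=\min(n,s^2),$$
where $A^3=56\cdot10^8/c'$. Both $m$ and $s$ tend to infinity as $\rho\to0$.

For small $\rho_0$ we have $ms\le2\cdot10^4/\sqrt\rho$. Also $n\ge\rho^{-1/2-c/4}$ and $s^2\ge(\rho\lambda)^{-2/3}$. Hence $n'/(64ms)\ge\rho^{-c'}$, and
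$$14m^2\le\frac{56\cdot10^8}{s^2\rho}\le c's\lambda\le s\log\frac{n'}{64ms}.$$
So (2) holds with $n'$ in place of $n$. Use Lemmas 5.4 and 5.5 on the first $n'$ records. The other records are fixed under $\mu$ and ignored by $f_0$. Then $\mu$ has spread $O(s)$.

Set $f=\frac s{9m}f_0$ and $\tau=s/3$. The task is now to find a unit vector with $\langle\theta,F\rangle\ge3m$, where $F=F(u)$ and $u$ is uniform.

For part 1, the mechanism's output is proportional to $F+\varsigma g$, where $g$ is standard Gaussian and
$$\varsigma=\frac{9m}{s\sqrt{2\rho}}\le\frac{m^2}{1000}.$$
The $d$ coordinates of $F$ are independent and centered, are bounded by $m/2$, and have variance $(m^2-1)/12$. So for large $m$, with probability at least $0.99$,
$$\|F\|\ge m^2/4,\qquad\|g\|\le2m,\qquad\langle g,F\rangle\ge-3\|F\|.$$
On this event $\langle F+\varsigma g,F\rangle\ge m^4/20$ and $\|F+\varsigma g\|\le m^3/100$. Thus $\langle\theta,F\rangle\ge5m$.

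For part 2, a unit vector independent of $F$ succeeds with probability at most $1/108$, by Chebyshev's inequality. By Lemma 4.2, an analyst with budget $B$ succeeds with probability at most $1/108+O((s^2B)^{1/3})$. This is below $0.1$ when $B=c_1(\rho\lambda)^{2/3}$ and $c_1$ is small enough. ∎

In the parameters of [RRUV16], the theorem reads as follows.

**Corollary 5.6.** *Fix $c\in(0,1)$, let $n$ be large, and let $n^{-2+c}\le\rho\le n^{-c}$. The Gaussian mechanism of Theorem 5.1 is $(\varepsilon,n^{-2})$-DP for $\varepsilon=4\sqrt{\rho\log n}$. If an analyst solves the same task with probability above $0.1$, using pure DP steps under any filter valid for $(\varepsilon_g,\delta_g)$, then $\varepsilon_g+\delta_g=\Omega(\varepsilon^{2/3})$.*

*Proof.* The first statement is Lemma 2.2(2). The second is trivial if $\varepsilon_g+\delta_g\ge1/8$. Otherwise combine Lemma 3.3 with Theorem 5.1, using $\log(1/\rho)\ge c\log n$. ∎

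## 6 A Logarithmic Lower Bound for Privacy Filters

One might hope that the loss disappears for larger $\rho$, or once the Gaussian mechanism is added to the interface. We show that a factor $\log n$ remains. A *Gaussian step with parameter $\varepsilon$* adds $N(0,\varepsilon^{-2}I)$ to any vector query of sensitivity at most $1$, and is charged $\varepsilon^2$.

**Theorem 6.1.** *For every $c\in(0,1)$ there is $c_2>0$ such that the following holds for large $n$ and $n^{-2+c}\le\rho\le1$. There are a distribution on datasets over a finite universe and a function $v(x)$ such that some $\rho$-zCDP algorithm outputs $v(x)$ with probability at least $0.99$. An analyst with budget $c_2\rho\log n$ outputs it with probability at most $0.1$, even if she may also use Gaussian steps.*

The task is pointer chasing (compare [NW93]) with pointers of geometrically growing length. Set
$$L=\big\lfloor\tfrac c8\log_2n\big\rfloor,\qquad r_\ell=2^\ell\big\lceil n^{1-c/4}\big\rceil,\qquad k_\ell=\frac{\rho r_\ell^2}{16},\qquad K_\ell=\lceil e^{k_\ell}\rceil$$
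for $1\le\ell\le L$, and put $K_0=1$. Note that $k_{\ell+1}=4k_\ell$ and $k_1\ge n^{c/2}/4$.

Let $T_\ell:[K_{\ell-1}]\to[K_\ell]$ be independent uniform tables. Group $\ell$ of the dataset consists of $r_\ell$ copies of $T_\ell$. For large $n$ the groups fit, and the remaining records are fixed. Define $v_0=1$ and $v_\ell=T_\ell(v_{\ell-1})$. The answer is $v_L$.

*Proof of Theorem 6.1.* **The algorithm.** Given its estimate of $v_{\ell-1}$, the algorithm evaluates each record of group $\ell$ at that estimate, skipping malformed records. It adds $N(0,\rho^{-1}I)$ to the histogram of the results. The largest entry gives its estimate of $v_\ell$.

The histogram has sensitivity $\sqrt2$, and changing one record affects only one step. So the algorithm is $\rho$-zCDP by Lemma 2.2. It errs with probability at most $\sum_\ell K_\ell e^{-\rho r_\ell^2/4}=o(1)$.

**Phases.** Put $b=\rho/800$, and consider an analyst with budget $B<Lb$. A Gaussian step is the average of $j$ Gaussian steps with parameter $\varepsilon/\sqrt j$. We may therefore assume that all Gaussian steps have parameter at most $1/n$. For datasets at distance at most $r\le n$, every step then satisfies
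$$D_2\le\min(r^2\varepsilon_t^2,\ r\varepsilon_t).$$

Let phase $\ell$ consist of the rounds that begin with total spending in $[(\ell-1)b,\ell b)$. The rounds of a phase other than its last cost at most $b$ in total. The last has parameter at most $\sqrt B$, and is known to be last before its answer is drawn.

The conditional expectation of a step's likelihood ratio is $e^{D_2}$. Dividing the running likelihood ratio by the exponentials of the bounds above therefore gives a supermartingale. So, after any history, the likelihood ratio $\Lambda$ of one phase satisfies $\mathbb E\Lambda\le\exp(r^2b+r\sqrt B)$. For $r=2r_\ell$ this exponent is $(0.08+o(1))k_\ell$. Markov's inequality gives
$$\mathbb P\big[\Lambda>e^{k_\ell/10}\big]\le1/n.\tag{4}$$

The same argument bounds $D_2$ between the full views on any two datasets by $n^2B$. Hence the mutual information between the tables and the view is at most $n^2B\le n^3$.

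**One pointer per phase.** Let $\Pi_\ell$ be the view after $\ell$ phases, and put $U_\ell=(\Pi_{\ell-1},T_{\ell+1},\dots,T_L)$. We construct decreasing events $\mathcal E_1\supseteq\mathcal E_1'\supseteq\mathcal E_2\supseteq\cdots$ such that, for every value $v$,
$$\mathbb P[v_\ell=v,\ \mathcal E_\ell\mid U_\ell]\le e^{k_\ell/4}/K_\ell,\tag{5}$$
$$\mathbb P[v_\ell=v,\ \mathcal E'_\ell\mid\Pi_\ell,T_{\ell+1},\dots,T_L]\le e^{k_\ell/2}/K_\ell.\tag{6}$$
The event $\mathcal E_\ell$ will be determined by the tables and $\Pi_{\ell-1}$, and $\mathcal E'_\ell$ by the tables and $\Pi_\ell$. For $\ell=1$, (5) holds with the sure event.

*From (5) to (6).* Let $Y$ be the answers in phase $\ell$. Let $q(\cdot\mid U_\ell)$ be the law they would have, after the same history, if groups $1,\dots,\ell$ were replaced by a fixed record. This replacement changes at most $2r_\ell$ records.

Form $\mathcal E'_\ell$ from $\mathcal E_\ell$ by imposing two more conditions. First, the likelihood of $Y$ given the true dataset and history is at most $e^{k_\ell/10}q(Y\mid U_\ell)$. Second, $q(Y\mid U_\ell)\le n\,\mathbb P[Y\mid U_\ell]$. Each fails with probability at most $1/n$, by (4) and Markov's inequality respectively. Then
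$$\mathbb P[v_\ell=v,\ \mathcal E'_\ell,\ Y=y\mid U_\ell]\le\frac{e^{k_\ell/4}}{K_\ell}\,e^{k_\ell/10}\,n\,\mathbb P[Y=y\mid U_\ell].$$
Dividing by the last factor gives (6).

*From (6) to (5) at level $\ell+1$.* Let $p_a$ be the law of $T_{\ell+1}(a)$ given $U_{\ell+1}$. Call a pair $(a,v)$ *heavy* if $p_a(v)>e^2/K_{\ell+1}$.

Write the relative entropy of $p_a$ from the uniform law $w$ as $\sum_v\big(p_a\log(p_a/w)-p_a+w\big)(v)$. Every term is nonnegative, and a heavy term is at least $p_a(v)$. Relative entropy from a product law is superadditive over coordinates. So the expected number of $a$ for which $(a,T_{\ell+1}(a))$ is heavy is at most $I(T_{\ell+1};U_{\ell+1})\le n^3$.

Form $\mathcal E_{\ell+1}$ from $\mathcal E'_\ell$ by requiring that $(v_\ell,v_{\ell+1})$ is not heavy. The conditioning in (6) is exactly $(U_{\ell+1},T_{\ell+1})$, so this removes probability at most $n^3e^{-k_\ell/2}\le1/n$. Applying (6) again,
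$$\mathbb P[v_{\ell+1}=v,\ \mathcal E_{\ell+1}\mid U_{\ell+1}]\le\frac{e^{k_\ell/2}}{K_\ell}\sum_{a:\ (a,v)\text{ not heavy}}p_a(v)\le\frac{e^{k_\ell/2+2}}{K_{\ell+1}}.$$
Since $k_\ell/2+2\le k_{\ell+1}/4$, this gives (5).

The analyst's output is a function of $\Pi_L$. By (6), it is correct with probability at most $3L/n+e^{-k_L/2}=o(1)$. ∎

## 7 A Matching Simulation

We finish by showing that the lower bounds have the right form.

**Theorem 7.1.** *Let $n\ge2$ and $0<\rho\le1$. Every $\rho$-zCDP algorithm $M$ on $\mathcal X^n$ is simulated by an analyst with budget $O(\rho\log n+(\rho\log n)^{2/3})$. She uses only the scalar Laplace mechanism, with parameters fixed in advance.*

The proof borrows three ideas. We compare datasets through the records they share, as in work on user-level privacy [GKK+23]. We use correlated sampling, which [BGH+23] applied to privacy, in the Poisson form of [LE18]. Our queries are differences of two minima, as in [Ste25, LM25].

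We first bound how much the output can vary over a Hamming ball. Let $p_x$ be the density of $M(x)$ with respect to a finite measure $\nu$, and put
$$H(s)=\rho s^2+9\sqrt{\rho s^3\log n}.$$

**Lemma 7.2.** *There are functions $0\le\tilde p_x\le p_x$ with $\int\tilde p_x\ge0.99$ such that, for every $x$ and every integer $s\ge0$, the envelope $\hat p_{x,s}=\max_{\mathrm{dist}(x,x')\le s}\tilde p_{x'}$ satisfies $\int\hat p_{x,s}\le e^{H(s)}$.*

*Proof.* Let $x^S$ be $x$ with the records in $S$ replaced by a fixed record. Put $a(s)=\rho s^2+6\sqrt{\rho s^3\log n}$. Let $\tilde p_x(o)=p_x(o)$ if $p_x(o)\le e^{a(|S|)}p_{x^S}(o)$ for all $S$, and let it be zero otherwise. By Lemma 2.2(3), the mass removed is at most $\sum_{s\ge1}n^sn^{-8s}<0.01$.

The case $s=0$ is immediate, so let $s\ge1$. If $x$ and $x'$ differ exactly on $S$, then $x^S=x'^S$. Hence $\hat p_{x,s}\le e^{a(s)}\max_{|S|\le s}p_{x^S}$. There are at most $n^{2s}$ such sets, so for $\alpha>1$,
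$$\int\max_{|S|\le s}p_{x^S}\le\Big(\sum_{|S|\le s}\mathbb E_{M(x)}(p_{x^S}/p_x)^\alpha\Big)^{1/\alpha}\le\exp\Big(\frac{2s\log n}\alpha+(\alpha-1)\rho s^2\Big).$$
Taking $\alpha=1+\sqrt{2\log n/(\rho s)}$ bounds the exponent by $3\sqrt{\rho s^3\log n}$. ∎

*Proof of Theorem 7.1.* Let $g\ge1$ be the largest integer with $H(g-1)\le0.01$. Then $H(g)>0.01$, so $1/g=O((\rho\log n)^{1/3})$.

**Separated cells.** The analyst's coins include a Poisson process $(o_j,t_j)$ with intensity $\nu\otimes dt$ on outcomes and positive times. Put $x$ in the cell $C_j$ if
$$\frac{t_j}{\tilde p_x(o_j)}\le5\qquad\text{and}\qquad\frac{t_j}{\tilde p_x(o_j)}<\frac{t_i}{\hat p_{x,g-1}(o_i)}\quad\text{for all }i\ne j.$$
Distinct cells are at distance at least $g$. Indeed, if $x\in C_j$ and $x'\in C_i$ were closer, each of $t_j/\tilde p_x(o_j)$ and $t_i/\tilde p_{x'}(o_i)$ would be smaller than the other. In particular, only finitely many cells are nonempty.

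Fix the true dataset $x$, and let $\zeta=\int\hat p_{x,g-1}\in[0.99,e^{0.01}]$. By the Mecke formula for Poisson processes, $x$ lies in a cell with outcome $o$ with density
$$\int_0^{5\tilde p_x(o)}e^{-t\zeta/\tilde p_x(o)}\,dt=\tilde p_x(o)\,\frac{1-e^{-5\zeta}}\zeta\ge0.98\,\tilde p_x(o).$$
So the outcome of the cell containing $x$ is within statistical distance $0.03$ of $M(x)$, counting the absence of a cell as failure.

If $\mathrm{dist}(x,C_j)\le s$, then $t_j\le5\hat p_{x,s}(o_j)$. The expected number of cells within distance $s$ of $x$ is therefore at most $5e^{H(s)}$.

**Finding the cell.** Initially all nonempty cells are *live*. The analyst runs a stage for each $s_\ell=2^\ell g\le n$, with $\ell\ge0$. In stage $\ell$ she asks
$$N_\ell=\big\lceil10\big(H(2s_\ell)+\ell+6\big)\big\rceil$$
queries. For each query she gives every live cell a fresh random sign. With $A_+$ and $A_-$ the unions of the cells of each sign, the query is
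$$q(x')=\min\{s_\ell,\mathrm{dist}(x',A_-)\}-\min\{s_\ell,\mathrm{dist}(x',A_+)\}.$$
It has sensitivity at most $2$. She uses Laplace noise of scale $s_\ell/4$, so the parameter is $8/s_\ell$. At the end of the stage she keeps the cells whose signs agree with the signs of at least three quarters of the answers.

Suppose that stage $\ell$ begins with the cell of $x$ live and every other live cell at distance at least $s_\ell$ from $x$. This holds for $\ell=0$ whenever $x$ has a cell. Then $q(x)$ is $s_\ell$ times the sign of that cell, and each answer has the wrong sign with probability $e^{-4}/2$. The answers are independent of the other cells' signs.

By Hoeffding's inequality, the cell of $x$ is discarded with probability at most $e^{-N_\ell/10}$. Any other given cell survives with at most that probability. So the supposition first fails after stage $\ell$ with probability at most
$$\big(1+5e^{H(2s_\ell)}\big)e^{-N_\ell/10}\le6e^{-\ell-6}.$$
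These probabilities sum to less than $0.03$.

Once $s_\ell>n$, the supposition says that only the cell of $x$ is live. The analyst outputs the outcome of a live cell, or an arbitrary outcome if there is none. Her total error is at most $0.06$. Her budget is
$$\sum_\ell\frac{64N_\ell}{s_\ell^2}=O\Big(\rho\log n+\sqrt{\frac{\rho\log n}g}+\frac1{g^2}\Big)=O\big(\rho\log n+(\rho\log n)^{2/3}\big).\qquad∎$$

*Proof of Theorem 1.1.* The upper bound is Theorem 7.1. An analyst who simulates the algorithm of Theorem 5.1 or Theorem 6.1 solves the corresponding task with probability at least $0.89$. This gives the two terms of the lower bound. When $\rho>\rho_0$, the term $(\rho\log\frac1\rho)^{2/3}$ is $O(\rho)$, so Theorem 6.1 alone suffices. ∎
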